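# On the mixing and bandwidth conditions needed by recursive estimators for spatially dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Machkouri and Reding (2021) obtain the variance of the spatial Hall–Patil estimator from the mixing coefficient $\alpha_{1,1}$. Their central limit theorem uses $\alpha_{1,\infty}$ and a strengthened bandwidth condition. We study how much of this is needed, for bounded compactly supported kernels and polynomial bandwidths. We construct a stationary ergodic random field whose unordered sample on every finite set has exactly the i.i.d. law, but for which the recursive estimator, computed along growing cubes, is not asymptotically normal. Among fields with this i.i.d. property and a given polynomial rate for $\alpha_{1,\infty}$, we find the exact bandwidth condition for asymptotic normality along growing cubes. Finally, suppose that the pair densities are uniformly bounded and that $\alpha_{1,1}(m)=O(m^{-a})$ with $a>2d$. For nondecreasing $p$, we prove that $\alpha_{1,p(m)}(m)=O(m^{-b})$ guarantees the central limit theorem if and only if $b>d$ and $p(m)\ge m^{d-o(1)}$.

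**MSC2020 subject classifications:** 60G60, 60F05, 62G07, 62G08, 62G20.

**Keywords and phrases:** Recursive estimator, random fields, strong mixing, asymptotic normality, counterexample, tuplewise independence, random thinning.

## 1. Introduction

Let $(X_k)_{k\in\mathbb Z^d}$ be a stationary $\mathbb R^N$-valued random field with marginal density $f$, observed at distinct sites $s_1,s_2,\dots$, and put $\Lambda_n=\{s_1,\dots,s_n\}$. The Parzen–Rosenblatt estimator of $f$ applies one bandwidth to all the observations, so it is a symmetric function of the sample. The estimator of Hall and Patil [9],
$$f_{n,\mathbf 1}(x)=\Big(\sum_{i=1}^n w_i\Big)^{-1}\sum_{i=1}^n \frac{w_i}{h_i^{N}}K\Big(\frac{x-X_{s_i}}{h_i}\Big),\tag{1.1}$$
gives up this symmetry in exchange for recursive updating.

Write $|\cdot|$ for the sup norm on $\mathbb R^d$ and for cardinality. For $p\in[1,\infty]$, let $\alpha_{1,p}(m)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_0)$ and $B\in\sigma(X_k;k\in\Gamma)$, where $|\Gamma|\le p$ and $|k|\ge m$ on $\Gamma$.

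El Machkouri and Reding [8] derive the asymptotic variance of (1.1) from $\alpha_{1,1}$ alone. In the most favourable case, their central limit theorem for mixing fields requires
$$\sum_m m^{2d-1}\alpha_{1,\infty}(m)<\infty\qquad\text{and}\qquad nh_n^{N(1+\varepsilon)}\to\infty\tag{1.2}$$
with an explicit $\varepsilon>0$. For the Parzen–Rosenblatt estimator with $N=1$, the same mixing condition suffices with $\varepsilon=0$ [7]. It is suggested in [8] that a positive $\varepsilon$ is inherent to recursion. This raises two questions. Can recursion itself destroy asymptotic normality? And how many sites must the mixing coefficient take into account?

For the first question, we construct a field on which every symmetric statistic of every finite sample has exactly its i.i.d. law, while (1.1) has a non-normal limit. Among such fields, a condition of the second type in (1.2) is necessary and sufficient under slow mixing. For the second question, the answer is $m^{d-o(1)}$ sites at distance $m$. That many suffice, with half the decay exponent of (1.2). With $m^{d-\varepsilon}$ sites, no polynomial rate suffices. Section 2 gives the assumptions.

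The coefficient $\alpha_{1,\infty}$ also appears in the theorems of Bolthausen [3] and Dedecker [6] for partial sums. In particular, Bolthausen combines conditions of finite order with $\alpha_{1,\infty}(m)=o(m^{-d})$. Takahata [14] and Tran [15] let the mixing bound grow with the cardinalities, but impose it on sets of all sizes. Cumulant methods need only finite orders, at the price of much faster decay [2]. Stationary tuplewise independent counterexamples for partial sums were given by Janson [10] and by Bradley and Pruss [4]. Those concern a symmetric statistic, so they cannot separate recursive from non-recursive estimation.

We borrow three devices. Randomly shifted blocks at many scales are used in [4], and Cantor-type blocking in [12]. The generating function identity behind Lemma 2 is familiar from trace reconstruction [5, 13].

## 2. Main results

Throughout, $K$ is a bounded probability density with compact support. As in [8], the response $Y_k$ is a fixed function of $(X_k,\eta_k)$, where the $\eta_k$ are i.i.d. and independent of $(X_k)$. For a measurable $\Phi$, the estimator $f_{n,\Phi}$ is obtained by inserting the factor $\Phi(Y_{s_i})$ in (1.1), and $r_{n,\Phi}=f_{n,\Phi}/f_{n,\mathbf 1}$. Let $r_\Phi(u)$ and $V_\Phi(u)$ be the conditional mean and variance of $\Phi(Y_0)$ given $X_0=u$. We use the following assumptions.

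**(A1)** The positive sequences $(w_n)$ and $(h_n)$ are nonincreasing and $(w_nh_n^{-N})$ is nondecreasing. The first two are regularly varying, with indices $-\omega$ and $-\gamma$, and $0<N\gamma<1$.

**(A2)** The functions $f$, $r_\Phi$ and $V_\Phi$ are continuous. The pairs $(X_0,X_k)$, $k\ne0$, have densities which are bounded on compact sets, uniformly in $k$. For some $\theta>0$, $\mathbb E[|\Phi(Y_0)|^{2+\theta}K((x-X_0)/h_n)]=O(h_n^N)$.

By Karamata's theorem and its converse [1, Sections 1.5–1.6], regular variation is equivalent to hypothesis (H1) of [8]. So (A1) excludes only the boundary cases $N\gamma\in\{0,1\}$. Put
$$\varsigma^2=\frac{(1-\omega)^2}{1+N\gamma-2\omega}\int K^2.$$
The conclusion of Theorem 1 of [8] is
$$\sqrt{nh_n^N}\,\big(f_{n,\Phi}(x)-\mathbb Ef_{n,\Phi}(x)\big)\xrightarrow{\ \mathrm{Law}\ }\mathcal N\big(0,\varsigma^2(r_\Phi^2+V_\Phi)(x)f(x)\big).\tag{2.1}$$

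We call the sampling *cubic* if $\Lambda_{m^d}=\{1,\dots,m\}^d$ for every $m$. When $d=1$, this means $s_i=i$. Let $\mathcal U$ be the class of stationary fields with continuous marginal density $f$ such that, for every finite $A\subset\mathbb Z^d$, the random measure $\sum_{k\in A}\delta_{X_k}$ has the same law as for an i.i.d. field with density $f$. On $\mathcal U$, the Parzen–Rosenblatt estimator has exactly its i.i.d. law, for every kernel, bandwidth and sampling set.

**Theorem 1.** *Assume (A1) and cubic sampling, and let $r\ge3$ be an integer. There is an integer $L$ with the following property. Every infinite set of positive integers contains a sequence $(m_j)$, with $m_{j+1}\ge2m_j$, for which some ergodic field in $\mathcal U$, with a smooth compactly supported marginal density, satisfies (i)–(iii) with $n_j=m_j^d$.*

*(i) Any $r-1$ of the variables $X_k$ are independent.*

*(ii) There is $C$ such that, for all $p\in[1,\infty]$ and $m\ge1$,*
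$$\alpha_{1,p}(m)\le C\sum_{j:\,Lm_j\ge m}\big(h_{n_j}^N/n_j\big)^{1/2}\min(1,p/n_j)^{(r-1)/2}.$$

*(iii) Along $(n_j)$, the variable $\sqrt{nh_n^N}(f_{n,\mathbf 1}(0)-\mathbb Ef_{n,\mathbf 1}(0))$ converges to a nondegenerate law which is not normal.*

By (i), the recursive estimator even has its i.i.d. bias and variance. For $p=\infty$, the bound (ii) is optimal in the following sense.

**Theorem 2.** *Assume (A1) and cubic sampling, and let $b>0$. Then (2.1) holds with $\Phi=1$, at every $x$ and for every field in $\mathcal U$ with $\alpha_{1,\infty}(m)=O(m^{-b})$, if and only if $n^{2b/d-1}h_n^N\to\infty$.*

For $d/2<b<d$, the condition reads $nh_n^{N(1+\varepsilon)}\to\infty$ with $\varepsilon=2(d-b)/(2b-d)$. In this range, a strengthened bandwidth condition is therefore a true cost of recursion. The next result applies to general fields and arbitrary sampling.

**Theorem 3.** *Assume (A1) and (A2). Suppose that, for some $a>2d$ and $b>d$,*
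$$\alpha_{1,1}(m)=O(m^{-a})\quad\text{and}\quad\alpha_{1,m^\rho}(m)=O(m^{-b})\ \text{ for each }\rho\in(0,d).\tag{2.2}$$
*Then (2.1) holds for every sequence of distinct sites. If $f(x)>0$, then also*
$$\sqrt{nh_n^N}\Big(r_{n,\Phi}(x)-\frac{\mathbb Ef_{n,\Phi}(x)}{\mathbb Ef_{n,\mathbf 1}(x)}\Big)\xrightarrow{\ \mathrm{Law}\ }\mathcal N\Big(0,\frac{\varsigma^2V_\Phi(x)}{f(x)}\Big).$$

Unlike (H2)(i) in [8], condition (2.2) depends neither on $\theta$ nor on the weights. Its second half is sharp both in cardinality and in exponent, for each bandwidth sequence.

**Theorem 4.** *Assume (A1) and cubic sampling. Let $a>2d$, $b>0$, and let $p:\mathbb N\to[1,\infty]$ be nondecreasing. The following are equivalent.*

*(a) With $\Phi=1$, (2.1) holds at every $x$ for every stationary field satisfying (A2), $\alpha_{1,1}(m)=O(m^{-a})$ and $\alpha_{1,p(m)}(m)=O(m^{-b})$.*

*(b) $b>d$ and $\liminf_{m\to\infty}\log p(m)/\log m\ge d$.*

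We do not treat the borderline rates of $\alpha_{1,1}$ allowed by (1.2), nor the physical dependence conditions of [8].

## 3. Preliminary lemmas

Put $q=h_n^N$ and $K_{n,i}(u)=c_{n,i}K((x-u)/h_i)$, where $c_{n,i}=nq\,w_ih_i^{-N}/\sum_{j\le n}w_j\le1$. Then
$$\sqrt{nq}\,f_{n,\Phi}(x)=(nq)^{-1/2}\sum_{i\le n}\Phi(Y_{s_i})K_{n,i}(X_{s_i}).$$
Let $k_t(y)=(1-\omega)t^{N\gamma-\omega}K(t^\gamma y)$. The map $t\mapsto k_t$ is continuous from $(0,1]$ to $\mathbb L^2(\mathbb R^N)$, and $\int_0^1\|k_t\|_2^2dt=\varsigma^2$. For $0<\delta\le1$, regular variation gives
$$\max_{\delta n\le i\le n}\|K_{n,i}(x-h_n\,\cdot)-k_{i/n}\|_2\to0,\tag{3.1}$$
$$(nq)^{-1}\sum_{i\le\delta n}c_{n,i}^2h_i^N\to C\delta^{1+N\gamma-2\omega}.\tag{3.2}$$
The last exponent is positive because $\omega\le N\gamma<1$. In particular, any $o(n)$ indices contribute $o(nq)$ to $\sum_i\mathbb EK_{n,i}^2(X_0)$.

Up to Proposition 1 included, we assume (2.2) and take $b\le2d$ without loss of generality. Fix $c_0>0$ such that $n^{c_0-1}\le q\le n^{-c_0}$ for large $n$, and set
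$$c=\tfrac{c_0}{4}\min(1-2d/a,\ b/d-1),\qquad M_*=n^{-c}/q\ge n^{3c},\qquad\kappa=n^\epsilon,$$
where $0<\epsilon\le c/20$ is fixed. It is essential that $c$ does not depend on $\epsilon$.

Fix $C_0$. A family $g_k=g_k(X_k)$, which may depend on $n$, is *admissible* if
$$|g_k|\le1,\qquad\mathbb E|g_k|\le C_0q,\qquad\mathbb E|g_kg_l|\le C_0q^2\quad(k\ne l).$$
The families $(|g_k|)$ and $(g_k^2)$ are then admissible too. Write $S_A=\sum_{k\in A}(g_k-\mathbb Eg_k)$ and $Z_A=\sum_{k\in A}|g_k|$. Inequalities with $\lesssim$ hold for large $n$, uniformly over sets and admissible families, with constants that may depend on $\epsilon$.

The inequality $|\mathrm{Cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$ gives
$$\sum_{l\ne k}|\mathrm{Cov}(g_k,g_l)|\lesssim\sum_{l\ne0}\min(q^2,|l|^{-a})\lesssim q^{2-2d/a}\le qn^{-c},\qquad \mathbb ES_A^2\lesssim q|A|.\tag{3.3}$$
For $M_*\le M\le n^2$, put $m_M=\lfloor(M/\kappa^2)^{1/d}\rfloor$ and $\tau_M=\max(1,Mq)^{1/2}$. For fixed $C$ and large $n$, we have $CM/\kappa^3\le m_M^{d(1-\epsilon/3)}$. Hence
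$$\alpha_{1,CM/\kappa^3}(m_M)\lesssim\kappa^4M^{-b/d}\le\kappa^4n^{-2c}q/\tau_M^2.\tag{3.4}$$

**Lemma 1.** *Let $M_*\le M\le n^2$ and $|A|\le M$. There is a random set $A'\subset A$, independent of the field, which contains each point of $A$ with the same probability $1-O(\kappa^{-1/d})$. Each realization is a union of at most $3\kappa$ blocks of cardinality at most $M/\kappa$, at mutual distance at least $m_M$.*

*Proof of Lemma 1.* Intersect $A$ with a uniformly shifted periodic array of cubes of side $\lfloor(M/\kappa)^{1/d}\rfloor$, separated by corridors of width $m_M$. Merge two of the resulting sets whenever their union has at most $M/\kappa$ points. At the end, all the sets but one have more than $M/(2\kappa)$ points. □

Fix an integer $R$ with $\kappa^{16R}\ge n$, and let $\Theta(z)=\min(1,z^{2R})$. Define the even convex function $\Psi$ by $\Psi''=\sin^{2R}$ and $\Psi(0)=\Psi'(0)=0$, and let $\Psi_U(z)=U^2\Psi(z/U)$. Then
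$$\Psi_U(z)\asymp z\Psi_U'(z)\asymp z^2\Theta(z/U),\qquad \Psi_U''(z)\le\Theta(z/U).\tag{3.5}$$
Because $\Psi_U''$ has only low frequencies, it can be tested on sets which are too large for (3.4).

**Lemma 2.** *Let $M_*\le M\le n^2$, $|\Gamma|\le M$, $\mathrm{dist}(A,\Gamma)\ge m_M$ and $U=\kappa^8\tau_M$. Uniformly in $y\in\mathbb R$,*
$$|\mathbb E[S_A\Psi_U'(S_\Gamma+y)]|\lesssim n^{-c}q|A|+U\,\mathbb E\big[|S_A|\mathbf 1\{Z_\Gamma>\kappa^9\tau_M^2\}\big].$$

*Proof of Lemma 2.* We have $\Psi_U'(z)=a_0z+U\sum_{j=1}^Ra_j\sin(2jz/U)$ for some constants $a_j$. The linear term is handled by (3.3). It remains to bound $U|\mathbb E[S_A\Pi]|$, where $\Pi=\prod_{k\in\Gamma}e^{\mathrm itg_k}$ and $|t|\le2R/U$.

Let $(\xi_k)$ be independent Bernoulli variables of mean $\vartheta=\kappa^{-3}$, independent of the field. Then
$$\Pi=\mathbb E_\xi\Pi_\xi,\qquad\Pi_\xi=\prod_{k\in\Gamma}\big(1+\xi_k(e^{\mathrm itg_k}-1)/\vartheta\big).$$
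Since $|1+(e^{\mathrm iu}-1)/\vartheta|^2=1+2(1-\cos u)(\vartheta^{-2}-\vartheta^{-1})\le e^{u^2/\vartheta^2}$, on the event $\{Z_\Gamma\le\kappa^9\tau_M^2\}$ we have $|\Pi_\xi|\le e^{2R^2/\kappa}\le2$ for every $\xi$. Let
$$\Pi'_\xi=\Pi_\xi\,\mathbf 1\Big\{|\Pi_\xi|\le2,\ \sum_{k\in\Gamma}\xi_k\le2\vartheta M\Big\}.$$
By Chebyshev's inequality,
$$|\Pi-\mathbb E_\xi\Pi'_\xi|\le2/(\vartheta M)+3\cdot\mathbf 1\{Z_\Gamma>\kappa^9\tau_M^2\}.$$
For fixed $\xi$, the variable $\Pi'_\xi$ is bounded by $2$ and depends on at most $2M/\kappa^3$ sites of $\Gamma$. So (3.4) gives $U|\mathbb E[S_A\Pi_\xi']|\lesssim\kappa^{12}n^{-2c}q|A|$. Finally, $\mathbb E|S_A|\lesssim q|A|$ and $U/(\vartheta M)\le\kappa^{11}/M_*\le n^{-c}$. □

**Lemma 3.** *If $M_*\le M\le n$ and $|A|\le M$, then $\|S_A\mathbf 1\{|S_A|>\kappa^9\tau_M\}\|_2\lesssim n^{-c/8}\tau_M$.*

*Proof of Lemma 3.* We argue by induction along the grid $M=\kappa^j/q$, $j\in\mathbb Z$. Only boundedly many steps are needed, so a constant factor may be lost at each. By Lemma 1, Jensen's inequality and (3.5), it suffices at each step to treat a realization of $A'$, with blocks $A_l$.

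*Step 1: $M\le1/q$.* Here $U=\kappa^8$. Let $u(M)$ be the supremum of $\mathbb E\Psi_U(Z_A)/(Mq)$ over $|A|\le M$ and admissible families. We may assume $g_k\ge0$. Separating the cases $Z_A\le2$ and $Z_A>2$ gives
$$\Psi_U(Z_A)\lesssim Z_A/n+\sum_{k\ne l\in A}g_kg_l.$$
Hence $u(M)\lesssim n^{-c}$ for $M\le M_*$.

For $M>M_*$, write $Z_l=Z_{A_l}$, $Z=\sum Z_l$ and $\mu=\mathbb EZ\lesssim Mq\le1$. By (3.5),
$$\Psi_U(Z)\lesssim\sum_l\Psi_U(Z_l)+\sum_lZ_l\Psi_U'(Z-Z_l).$$
Writing $Z_l=\mathbb EZ_l+S_{A_l}$ and applying Lemma 2, we get
$$\mathbb E\Psi_U(Z)\lesssim Mq\big(u(M/\kappa)+n^{-c}\big)+\mu\,\mathbb E\Psi_U'(Z)+U\,\mathbb E[(Z+\mu)\mathbf 1\{Z>\kappa^9\}].$$
The last term is $\lesssim\kappa^{-1}\mathbb E\Psi_U(Z)$. Moreover, $\mu\Psi_U'(Z)\le\delta\Psi_U(Z)+C_\delta\Psi_U(\mu)$ for any $\delta>0$, and $\Psi_U(\mu)\lesssim Mq/n$. Absorbing the small multiples of $\mathbb E\Psi_U(Z)$ into the left side gives $u(M)\lesssim u(M/\kappa)+n^{-c}$. Thus $u(1/q)\lesssim n^{-c}$.

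*Step 2: $1/q\le M\le n^2$.* Cut $A$ into $D\le3Mq$ sets of cardinality at most $1/q$. By convexity and Step 1, $\mathbb E\Psi_{\kappa^8}(Z_A/D)\lesssim n^{-c}$. Therefore
$$\mathbb P(Z_A>\kappa^9Mq)\lesssim n^{-c}\kappa^{-18}.\tag{3.6}$$
Let $U=\kappa^8\tau_M$, and let $v(M)$ be the supremum of $\mathbb E\Psi_U(S_A)/(Mq)$. Since $|S_A|\le Z_A+\mathbb EZ_A$, Step 1 gives $v(1/q)\lesssim n^{-c}$.

Comparing $\kappa y^2$ with $z^2$ shows that $y^2\Theta(z/U)\le\kappa^{-1}z^2\Theta(z/U)+y^2\Theta(\sqrt\kappa\,y/U)$. With Taylor's formula and (3.5), this yields
$$\Psi_U(z+y)\le(1+C/\kappa)\Psi_U(z)+y\Psi_U'(z)+C\Psi_{U/\sqrt\kappa}(y).$$
For $M\ge\kappa/q$, use this to add the at most $3\kappa$ variables $S_{A_l}$ one at a time. By Lemma 2, (3.3) and (3.6), the expectations of the middle terms have total size
$$\lesssim n^{-c}Mq+U\cdot\kappa(Mq/\kappa)^{1/2}\cdot n^{-c/2}\kappa^{-9}\lesssim n^{-c/2}Mq.$$
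As $U/\sqrt\kappa=\kappa^8\tau_{M/\kappa}$, we obtain $v(M)\lesssim v(M/\kappa)+n^{-c/2}$. So $v\lesssim n^{-c/2}$ on the grid.

For general $M$, use the smallest grid point $M'\ge\max(M,1/q)$, for which $\tau_{M'}^2\le\kappa\tau_M^2$, and apply (3.5). □

Put $B=\kappa^{12}$. Given $M_*\le M\le n$ and $|A|\le M$, cut $A$ into at most $\lceil\kappa^3\rceil$ pieces $P$ of cardinality at most $2M/\kappa^3$, and define
$$T_A=\sum_PS_P\mathbf 1\{|S_P|\le\kappa^9\tau_M\}.$$

**Lemma 4.** *We have $|T_A|\lesssim B\tau_M$ and $\|S_A-T_A\|_2\lesssim n^{-c/8}B\tau_M$. For fixed $s$, if $|A_1|,\dots,|A_s|\le M$ and $A_1$ is at distance at least $m_M$ from the other sets, then*
$$|\mathbb E[T_{A_1}\cdots T_{A_s}]|\lesssim n^{-c/8}(B\tau_M)^s.$$

*Proof of Lemma 4.* The first bound is immediate, and the second follows from Lemma 3. They allow us to replace $T_{A_1}$ by $S_{A_1}$. Expand the other factors into pieces. Each resulting product depends on at most $2sM/\kappa^3$ sites. By (3.4), the total is $\lesssim(B\tau_M)^{s-1}\kappa^4n^{-2c}Mq/\tau_M^2$, which is small enough. □

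**Proposition 1.** *Let $|\Lambda|=n$ and let $(g_k)$ be admissible. If $(nq)^{-1}\sum_{k\in\Lambda}\mathbb Eg_k^2\to\sigma^2$, then $S_\Lambda/\sqrt{nq}$ converges in law to $\mathcal N(0,\sigma^2)$.*

*Proof of Proposition 1.* Fix an even integer $s_0$. Put $l_0=12(4s_0+8)$ and $H=\kappa^{l_0}=B^{4s_0+8}$, and take $\epsilon$ so small that $H^{s_0}\le n^{c/16}$. Let $M_l=n\kappa^{-l}$, and let $l_1$ be the least $l$ with $M_lq\le B^{-s_0-1}$. Then $l_1$ is bounded, $M_{l_0}q\ge1$ and $M_{l_1}\ge M_*$.

Apply Lemma 1 to $\Lambda$, then to each of its blocks, and so on, $l_1$ times. Always choose a realization of maximal cardinality. The surviving set $\Lambda'$ has $n-o(n)$ points, so by (3.3) we may replace $\Lambda$ by $\Lambda'$. We obtain nested partitions of $\Lambda'$. The one at depth $l$ has $\lesssim\kappa^l$ blocks of cardinality at most $M_l$, at mutual distance at least $m_{M_{l-1}}$. Let $\Sigma_l$ be the sum of $S_A^2$ over these blocks, and let $\sigma_n^2=(nq)^{-1}\sum_{\Lambda'}\mathbb Eg_k^2\to\sigma^2$.

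Admissibility, together with (3.3) applied to $(g_k^2)$, gives
$$\mathbb E|\Sigma_{l_1}-nq\sigma_n^2|\lesssim nM_{l_1}q^2+\sqrt{nq}\lesssim nqB^{-s_0-1}.$$
Let $l_0\le l<l_1$, and give independent fair signs to the blocks of depth $l+1$. Each block $A$ of depth $l$ splits into $A^+$ and $A^-$, and $\Sigma_l-\Sigma_{l+1}$ is the average over the signs of $4\sum_AS_{A^+}S_{A^-}$. For fixed signs, use Lemma 4 with $M=M_l$ to replace $S$ by $T$. Use it again, with $s=4$, to bound the second moment of $\sum_AT_{A^+}T_{A^-}$. We find
$$\mathbb E|\Sigma_l-\Sigma_{l+1}|\lesssim\kappa^l\tau_{M_l}^2B^2\big(\kappa^{-l/2}+n^{-c/16}\big)\lesssim nqB^{-s_0-1},$$
because $\kappa^l\tau_{M_l}^2\le nqB^{s_0+1}$ and the bracket is at most $2H^{-1/2}$.

Now put $t_A=T_A/\sqrt{nq}$ for the $O(H)$ blocks of depth $l_0$, with $M=M_{l_0}$. Let $W=\sum t_A$ and $V=\sum t_A^2$. By Lemma 4 and the last two displays,
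$$|t_A|\lesssim BH^{-1/2},\qquad\|W-S_{\Lambda'}/\sqrt{nq}\|_2\to0,\qquad\mathbb E|V-\sigma_n^2|\lesssim B^{-s_0-1}.$$
Expand $\mathbb EW^s$ for $s\le s_0$.

- Products in which some block appears exactly once contribute $\lesssim H^{s/2}B^sn^{-c/8}\to0$, by Lemma 4.
- Products involving fewer than $s/2$ distinct blocks contribute $\lesssim B^sH^{-1/2}\to0$.
- The remaining products exist only for even $s$, and contribute $(s-1)!!\,\mathbb EV^{s/2}+o(1)$. Since $V\lesssim B^2$, we have $\mathbb EV^{s/2}\to\sigma^s$.

So every limit point of the tight sequence $S_\Lambda/\sqrt{nq}$ has the moments of $\mathcal N(0,\sigma^2)$ up to order $s_0-1$. As $s_0$ is arbitrary, the result follows. □

The last two lemmas serve the counterexamples and are proved in Section 5. Let $\varrho$ be the essential supremum of the Euclidean norm $\|y\|$ on $\{K>0\}$. Let $\nu$ be the uniform law on $D=\{\varrho/2<\|y\|<2\varrho\}$, and let $|D|$ be the volume of $D$. On $D$, the supports of $k_1$, $k_{1/2}$ and $1$ have outer radii $\varrho<2^\gamma\varrho<2\varrho$, so these functions are linearly independent. Choose $\psi=(\psi_1,\psi_2)$ such that $(1,\psi_1,\psi_2)$ is an orthonormal basis of their span in $\mathbb L^2(\nu)$. Define the $\mathbb R^2$-valued functions
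$$\phi(u)=\mathbf 1_{(0,1]^d}(u)\int k_{|u|^d}\,\psi\,d\nu,\qquad v(z)=\sqrt{|D|/r}\int_{z+(0,1]^d}\phi(u)\,du.$$

**Lemma 5.** *The components of $\phi$ are linearly independent. There are $u_1,u_2\in\mathbb R^d$ such that $\Delta(z)=\det\big(v(z+u_1),v(z+u_2)\big)\,v_1(z)^{r-2}$ has a nonzero integral.*

Let $\lambda\ge1$ and $\chi(w)=e^{-\|w\|^2/2}$. For a finite set $G$ and $y\in D^G$, put
$$e_k=\lambda^{-1/2}\psi(y_k),\qquad W_G=\sum_{k\in G}e_k,\qquad F_G=\mathbf 1\{|G|\le2\lambda\}\sum_{k\in G}e_k\,\chi(W_G-e_k).$$
For disjoint sets $G_1,\dots,G_r$, define
$$F=\det(F_{G_1},F_{G_2})\prod_{l=3}^r(F_{G_l})_1.\tag{3.7}$$

**Lemma 6.** *Let the $y_k$ be i.i.d. with law $\nu$. With constants independent of $\lambda$ and $G$:*

*(a) $F_G$ is centered and $\|F_G\|\le C$. If $|G|\le2\lambda$, then $\|F_G-F_{G\setminus\{k\}}\|\le C\lambda^{-1/2}$.*

*(b) $\|\mathbb E[F_G\mid y_k,k\in\Gamma]\|_2\le C\min(1,|G\cap\Gamma|/\lambda)^{1/2}$.*

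*(c) If $\lambda\to\infty$ and $|G|/\lambda\to1$, then $F_G-2W_G\chi(W_G)\to0$ in probability.*

*(d) $F$ is orthogonal to every bounded function of fewer than $r$ coordinates and, for every finite set $A$, to every bounded symmetric function of $(y_k)_{k\in A}$.*

## 4. Proofs of the main results

*Proof of Theorem 1.*

**Construction.** Let $x=0$, and let $f$ be a smooth compactly supported density equal to $1$ near $0$. Take $u_1,u_2$ from Lemma 5, put $u_3=\dots=u_r=0$, and fix an integer $L\ge2\max_l|u_l|+4$. Define
$$D_j=-h_{n_j}D,\qquad\pi_j=|D|h_{n_j}^N,\qquad\lambda_j=\pi_jn_j/r,$$
$$R_{j,l}=\{k\in\mathbb Z^d:\ k/m_j\in u_l+(0,1]^d,\ k_1\equiv l \bmod r\},\qquad1\le l\le r.$$
Take $m_1$ large and $(m_j)$ sparse enough for the following to hold.

- The $D_j$ are disjoint and lie in $\{f=1\}$, and $h_{n_{j+1}}/h_{n_j}\to0$.
- We have $\lambda_j\ge1$ and $|R_{j,l}|\le3n_j/(2r)$.
- There are distinct primes $P_j\ge(L-1)m_j$ with $P_j/m_j\to L$.

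The pattern $\bigcup_lR_{j,l}$ has diameter at most $(L-3)m_j$. Its translates by $P_j\mathbb Z^d$ are therefore disjoint, and a cube of side $m_j$ meets at most one of them. Let $D_0$ be the complement of $\bigcup_{j\ge1}D_j$.

Draw i.i.d. labels $(\ell_k)_{k\in\mathbb Z^d}$ with $\mathbb P(\ell_k=j)=\int_{D_j}f$, and independent uniform shifts $\zeta_j\in(\mathbb Z/P_j\mathbb Z)^d$. For $j\ge1$ and $z\in\zeta_j+P_j\mathbb Z^d$, form the *group* $G=G_1\cup\dots\cup G_r$, where
$$G_l=\{k\in z+R_{j,l}:\ \ell_k=j\}.$$
Let $F_{j,z}$ be the function (3.7) for these sets, with $\lambda=\lambda_j$. By Lemma 6(a), we can fix $\varepsilon_0>0$ such that $|\varepsilon_0F|\le1$ always.

Given the labels and shifts, make the following draws independently. On each group, draw $(y_k)_{k\in G}$ with density $1+\varepsilon_0F_{j,z}$ relative to $\nu^{\otimes G}$, and set $X_k=-h_{n_j}y_k$. At every other site, draw $X_k$ from $f$ conditioned on $D_{\ell_k}$.

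Taking $\varepsilon_0=0$ would give the i.i.d. field with density $f$, whose expectation we denote by $\mathbb E_0$. Condition on the labels and shifts, and remove the factors $1+\varepsilon_0F_{j,z}$ one at a time. By Lemma 6(d), this changes neither the expectation of a symmetric function of $(X_k)_{k\in A}$ nor that of a function of $r-1$ variables. So the field belongs to $\mathcal U$ and satisfies (i).

The field is a translation-equivariant function of $(\zeta_j)$ and an independent i.i.d. field. Translations act ergodically on $(\zeta_j)$ by the Chinese remainder theorem, and the product of an ergodic action with a Bernoulli action is ergodic. Hence the field is stationary and ergodic.

**Mixing.** Let $|\Gamma|\le p$ and $\mathrm{dist}(0,\Gamma)\ge m$. Construct $X'$ in the same way, except that the site $0$ is never put in a group. Then $X'_0$ is independent of $(X'_k)_{k\ne0}$. So the mixing coefficient between $X_0$ and $(X_k)_{k\in\Gamma}$ is at most three times the total variation distance between the laws of $X$ and $X'$ on $\{0\}\cup\Gamma$.

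Given the labels and shifts, these laws can differ only if $\ell_0=j\ge1$ and $0$ belongs to a group, say $0\in G_{l'}$. They then differ only on that group. Since $F$ is multilinear in the $F_{G_l}$, Lemma 6(a,b) bounds the conditional distance by
$$C\big(\lambda_j^{-1/2}+\mathbf 1\{|G_{l'}|>2\lambda_j\}\big)\prod_{l\ne l'}\min(1,|G_l\cap\Gamma|/\lambda_j)^{1/2}.$$
This vanishes if $m>Lm_j$.

Given the shifts and $\ell_0=j$, the sets $G_l$ are independent. We have $\mathbb E|G_l\cap\Gamma|\le p\pi_j$, and $\mathbb P(|G_{l'}|>2\lambda_j)\le C/\lambda_j$ by Chebyshev's inequality. The average of the bound is thus at most $C\lambda_j^{-1/2}\min(1,p/n_j)^{(r-1)/2}$. Multiplying by $\mathbb P(\ell_0=j)=\pi_j$ and summing over $j$ proves (ii).

**Limit law.** Let $n=n_j$. Let $S$ be the centered normalized estimator in which $K_{n,i}$ is replaced by $K_{n,i}\mathbf 1_{D_0\cup D_j}$. For $i>\delta n$ and large $j$, the support of $K_{n,i}$ misses $D_1,\dots,D_{j-1}$. The set $\bigcup_{j'>j}D_{j'}$ has volume $o(q)$. By pairwise independence and (3.2), the replacement costs $o(1)$ in $\mathbb L^2$.

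The variable $S$ involves at most one group. Averaging over $\zeta_j$ gives
$$\mathbb Ee^{\mathrm itS}=\mathbb E_0e^{\mathrm itS}+\varepsilon_0P_j^{-d}\sum_{z\in\mathbb Z^d}\mathbb E_0[e^{\mathrm itS}F_{j,z}].\tag{4.1}$$
The summands are bounded, and vanish unless $|z|\le Lm_j$.

Let $z/m_j\to z_0$. Under $\mathbb E_0$, the vector $(S,W_{G_1},\dots,W_{G_r})$ is a sum of independent, centered and uniformly small terms. Under cubic sampling, $(|s_i|-1)^d<i\le|s_i|^d$, so (3.1) gives
$$\mathbb E_0[SW_{G_l}]=\frac{\pi_j}{\sqrt{nq\lambda_j}}\sum_{k\in z+R_{j,l}}\phi(k/m_j)+o(1)\to b_l:=v(z_0+u_l).$$
The vector therefore converges to a Gaussian vector $(S_\infty,W_1,\dots,W_r)$. The $W_l$ are independent and standard in $\mathbb R^2$, and $S_\infty-\sum_l b_l\cdot W_l$ is independent of them, with variance $\varsigma^2-\sum_l\|b_l\|^2$. A direct computation gives
$$\mathbb E\big[2W_l\chi(W_l)e^{\mathrm itb_l\cdot W_l}\big]=\tfrac{\mathrm it}{2}\,b_l\,e^{-t^2\|b_l\|^2/4}.$$
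By Lemma 6(c) and dominated convergence, (4.1) tends to
$$e^{-\varsigma^2t^2/2}\Big(1+\varepsilon_0L^{-d}\Big(\frac{\mathrm it}{2}\Big)^r\int\Delta(z)\exp\Big(\frac{t^2}{4}\sum_l\|v(z+u_l)\|^2\Big)dz\Big).$$
This limit is continuous, so it is a characteristic function. By Lemma 5, its logarithm has a nonzero Taylor coefficient of order $r\ge3$. This proves (iii). □

*Proof of Theorem 2.* Suppose that the bandwidth condition fails. By regular variation, $n^{2b/d-1}h_n^N$ is bounded along an infinite set of $d$-th powers. Theorem 1 then gives a counterexample with $\alpha_{1,\infty}(m)\lesssim\sum_{Lm_j\ge m}m_j^{-b}\lesssim m^{-b}$.

Conversely, suppose that the condition holds, and consider a field in $\mathcal U$. For bounded centered $g,g'$ and $k\ne l$, the symmetric function $g(X_k)g'(X_l)+g(X_l)g'(X_k)$ has mean zero. Moreover, $(X_l,X_k)$ has the law of $(X_{-k},X_{-l})$. Hence, for any finite family of bounded functions,
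$$\mathrm{Var}\sum_kg_k(X_k)+\mathrm{Var}\sum_kg_k(X_{-k})=2\sum_k\mathrm{Var}\,g_k(X_0).\tag{4.2}$$
This settles the case $f(x)=0$, so assume $f(x)>0$.

Fix $\delta$ with $1/\delta\in\mathbb N$, and cut $\Lambda_n$ into the layers $\{s_i:(j-1)\delta n<i\le j\delta n\}$. Discard the first layer. On the $j$-th, replace $K_{n,i}$ by $K_{n,\lfloor j\delta n\rfloor}$, and let $\bar g_j$ be this function minus its mean. Next, take a periodic array of cubes $Q$ of side $\lfloor\delta^2n^{1/d}\rfloor$, separated by corridors of width $\lfloor\delta^3n^{1/d}\rfloor$. Keep only the cubes contained in a single remaining layer.

Under cubic sampling, $O(\delta n)$ sites are lost. By (3.1), (3.2) and (4.2), the $\mathbb L^2$ error caused by all these changes vanishes as $n\to\infty$ and then $\delta\to0$. We are left with $\sum_Q\Xi_Q$, where $\Xi_Q=(nq)^{-1/2}\sum_{k\in Q}\bar g_j(X_k)$ for $Q$ in layer $j$.

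Split $\Xi_Q^2$ into its diagonal part and its off-diagonal part $O_Q$. By (4.2), the diagonal parts add up to a variable with variance $O(1/(nq))$. Its mean tends to $\varsigma^2f(x)$ in the same double limit.

Within a layer the $O_Q$ are orthogonal, because $\prod_{k\in A}\bar g_j(X_k)$ is symmetric and so has mean zero. Also, $O_Q$ and $\Xi_Q$ have their i.i.d. laws. Put $v_j=\delta\,\mathbb E\bar g_j^2(X_0)/q$, so that $\sum_jv_j=O(1)$. Since $|Q|\le\delta^2n$,
$$\Big\|\sum_{Q\subset\text{layer }j}O_Q\Big\|_2\lesssim\sqrt\delta\,v_j,\qquad\sum_Q\mathbb E\Xi_Q^4\lesssim\delta+(nq)^{-1}.$$
Order the cubes, and let $\mu_Q$ be the conditional mean of $\Xi_Q$ given the earlier ones. For fixed $\delta$,
$$\sum_Q\mathbb E|\mu_Q|\lesssim\sqrt{n/q}\ \alpha_{1,\infty}\big(\lfloor\delta^3n^{1/d}\rfloor\big)\to0.$$

Let $\delta=\delta_n\to0$ slowly enough. The martingale differences $\Xi_Q-\mu_Q$ then have a maximum modulus which is bounded in $\mathbb L^2$ and tends to $0$ in probability. The sum of their squares tends to $\varsigma^2f(x)$ in probability. By McLeish's theorem [11, Theorem 2.3], these three properties imply that their sum converges in law to $\mathcal N(0,\varsigma^2f(x))$. □

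*Proof of Theorem 3.* Write the left side of (2.1) as $S_1+S_2$. Here $S_1$ is the centered normalized sum of the variables $(r_\Phi K_{n,i})(X_{s_i})$, and
$$S_2=(nq)^{-1/2}\sum_iK_{n,i}(X_{s_i})\big(\Phi(Y_{s_i})-r_\Phi(X_{s_i})\big).$$
The terms of $S_2$ are uncorrelated. Before normalization, two distinct terms of $S_1$ have covariance bounded in modulus by
$$Cc_{n,i}c_{n,j}\min\big(h_i^Nh_j^N,|s_i-s_j|^{-a}\big)\le Cc_{n,i}c_{n,j}(h_ih_j)^{N/2}|s_i-s_j|^{-a/2}.$$
Since $a/2>d$, the indices $i\le\delta n$ contribute a variance of at most $C(nq)^{-1}\sum_{i\le\delta n}c_{n,i}^2h_i^N$. By (3.2), we may discard them and let $\delta\to0$ at the end.

For $i>\delta n$, constant multiples of $r_\Phi K_{n,i}$ and of $V_\Phi K_{n,i}^2$ are admissible. Put $I=f(x)\int_\delta^1\|k_t\|_2^2dt$. Proposition 1 gives $S_1\to\mathcal N(0,r_\Phi^2(x)I)$ in law.

Given $(X_k)$, the terms of $S_2$ are independent and centered. By (3.3), its conditional variance tends to $V_\Phi(x)I$ in probability. Its conditional Lyapunov sum of order $2+\theta$ has mean $O((nq)^{-\theta/2})$. So its conditional characteristic function tends in probability to that of $\mathcal N(0,V_\Phi(x)I)$, and (2.1) follows.

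Applying (2.1) to all linear combinations of $\Phi$ and $1$ gives the joint limit of $f_{n,\Phi}(x)$ and $f_{n,\mathbf 1}(x)$. The delta method then gives the second assertion, as in [8]. □

*Proof of Theorem 4.* Theorem 3 shows that (b) implies (a).

Suppose that $\liminf\log p(m)/\log m<\rho<d$. Choose $r\ge3$ with $(d-\rho)(r-1)/2\ge b$, and take $L$ from Theorem 1. Since $p$ is nondecreasing, the set $\{m:p(Lm)\le m^\rho\}$ is infinite. The field which Theorem 1 associates with this set satisfies (A2), $\alpha_{1,1}=0$ and
$$\alpha_{1,p(m)}(m)\lesssim\sum_{Lm_j\ge m}m_j^{-b}\lesssim m^{-b}.$$
So (a) fails.

To exclude $b\le d$, we give a pairwise independent counterexample with $\alpha_{1,\infty}(m)=O(m^{-d})$. Keep the labels from the proof of Theorem 1, and draw a single fair sign $\xi$. For each $j\ge1$, tile $\mathbb Z^d$ by cubes of side $\lfloor\pi_j^{-1/d}\rfloor$, with an independent uniform shift. If a cube contains exactly two sites $k,k'$ with label $j$, make them a group, with density $1+\varepsilon_0\xi\psi_1(y_k)\psi_1(y_{k'})$, where now $\varepsilon_0=\|\psi_1\|_\infty^{-2}$. Treat all other sites as before. Averaging over $\xi$ shows that the field is pairwise independent with marginal density $f$.

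Compare it with the field in which the site $0$ is ignored when groups are formed. If $\mathrm{dist}(0,\Gamma)\ge m$, the conditional laws on $\{0\}\cup\Gamma$ agree unless $\ell_0=j\ge1$ with $\pi_j^{-1/d}\ge m$. Thus
$$\alpha_{1,\infty}(m)\le3\sum_{j:\,\pi_j\le m^{-d}}\pi_j\lesssim m^{-d}.$$

Let $n=n_j$ and define $S$ as before. Given $\xi$ and the shifts, $S$ is a sum of independent centered contributions from the cubes of the $j$-th tiling. Each has fourth moment at most twice its i.i.d. value, and each cube has $o(n)$ sites, so Lyapunov's condition holds. Two given sites of a cube $Q$ form a group with probability $\pi_j^2(1-\pi_j)^{|Q|-2}\sim e^{-1}\pi_j^2$. By (3.1), the conditional variance therefore tends to
$$\varsigma^2+\xi\,\varepsilon_0e^{-1}|D|\int\phi_1^2.$$
The integral is positive by Lemma 5. The limit of $S$ is an equal mixture of two centered normal laws with different variances, so (a) fails. □

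## 5. Appendix

*Proof of Lemma 5.* Suppose that $\beta\cdot\phi=0$ almost everywhere for some $\beta\in\mathbb R^2$. By continuity in $t$, the function $\beta\cdot\psi$ is orthogonal to $k_1$ and $k_{1/2}$. It is also orthogonal to $1$, and it lies in the span of these three functions. So $\beta=0$.

The Fourier transform $\hat v$ is $\hat\phi$ times a nonzero analytic function. Hence the vectors $\hat v(\xi)$ span $\mathbb C^2$, and $v_1\ne0$. As a function of $(u_1,u_2)$, the integral $\int\Delta$ is continuous with compact support. Its Fourier transform is
$$\det\big(\hat v(\xi_1),\hat v(\xi_2)\big)\ \widehat{v_1^{\,r-2}}(-\xi_1-\xi_2).$$
This is a product of two nonzero analytic functions, so it does not vanish identically. □

*Proof of Lemma 6.* All claims about $F_G$ are trivial if $|G|>2\lambda$, so assume $|G|\le2\lambda$. The vector $F_G$ is centered because $e_k$ is centered and independent of $W_G-e_k$. Write
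$$F_G=W_G\chi(W_G)+\sum_{k\in G}e_k\big(\chi(W_G-e_k)-\chi(W_G)\big).$$
Here $\|e_k\|\le C\lambda^{-1/2}$, the map $w\mapsto w\chi(w)$ is bounded and Lipschitz, and $\chi$ has bounded derivatives. So $F_G$ is bounded. Deleting one site changes the first term by $O(\lambda^{-1/2})$, removes one summand of size $O(\lambda^{-1})$, and changes every other summand by $O(\lambda^{-3/2})$. This proves (a).

By (a), changing one coordinate changes $F_G$ by $O(\lambda^{-1/2})$. The Efron–Stein inequality, applied to the conditional expectation, gives (b).

Since $\nabla\chi(w)=-w\chi(w)$, Taylor's formula gives
$$F_G=\Big(\mathrm{Id}+\sum_{k\in G}e_ke_k^{\top}\Big)W_G\chi(W_G)+O(\lambda^{-1/2}).$$
The law of large numbers then gives (c).

A set of fewer than $r$ sites misses some $G_l$, and $F$ is linear in the centered vector $F_{G_l}$. This proves the first claim of (d). For the second, expand the determinant in (3.7). Then $F$ is a sum over $(k,k')\in G_1\times G_2$ of $\det(e_k,e_{k'})$ times a function which involves neither $y_k$ nor $y_{k'}$. Multiply one such term by a symmetric function of $(y_i)_{i\in A}$. If $k$ or $k'$ lies outside $A$, integration in that variable gives zero. If both lie in $A$, exchanging $y_k$ and $y_{k'}$ changes the sign of the product, so its mean is again zero. □
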